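\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\done}{\begin{flushright}$\square$\end{flushright}}

\begin{document}

\title{Sharp Limits on Testing Myerson's Regularity Condition From First Price Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Myerson's (1981) regularity condition determines whether a first price auction is the best way to award an item that must be awarded. Cumings-Menon (2017) tests this condition by converting bids into pseudo-values and measuring a regularized Wasserstein distance to the regular distributions. To interpret a failure to reject, one needs to know how large a violation could have gone unnoticed.

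We determine this size, for the best possible test, up to absolute constants. We assume symmetric, risk neutral bidders with independent private values in $[0,1]$, and that all equilibrium bids are observed in $n$ auctions with $l$ bidders each. No smoothness is assumed. The minimax separation rate is $n^{-2/5}l^{-1/2}$ when violations are measured in the quadratic Wasserstein distance, and $(\log n/n)^{1/3}$ when they are measured by the revenue lost relative to the best mechanism that always awards the item. These are also the minimax rates for estimating the two quantities, and they hold for all $n,l\geq2$. If valuations were observed, the rates would be $(nl)^{-1/2}$ and $n^{-1/2}$. Thus no construction of pseudo-values can recover the worst-case power that the valuations themselves would provide.
\end{abstract}

\section{Introduction}

Many results in mechanism design assume that the virtual valuation $x-(1-F(x))/f(x)$ is nondecreasing. Myerson (1981) showed that under this regularity condition a seller should favor the bidder with the highest valuation, and that otherwise she gains by pooling, or ironing, some of the types. The condition is a shape constraint, so it can be studied nonparametrically. For a sample drawn directly from $F$, Lando, Arab, and Oliveira (2022) test the equivalent property of an increasing odds rate, and Xie (2023) uses it to construct a density estimator with a minimax optimal cube-root rate.

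Cumings-Menon (2017) approaches the question with optimal transport. His estimator is the shape constrained density closest to a kernel estimate in a regularized Wasserstein distance, and his test (Theorem 5 of that paper) rejects when imposing the constraint increases this distance by too much. The theorem concerns i.i.d.\ draws from the density of interest and asserts consistency against fixed alternatives. It is applied to 1,393 bids on California construction contracts, after these are converted to pseudo-values by the method of Guerre, Perrigne, and Vuong (2000), in order to ask whether the auction format minimizes costs. The test does not reject. This application raises the question that we study: how small a violation of regularity can any test detect from bids?

Earlier work on first price auctions suggests several possible answers. Guerre, Perrigne, and Vuong (2000) prove that the density of valuations is harder to estimate from bids than from valuations, and Luo and Wan (2018) estimate its quantiles at the cube-root rate. Andreyanov and Franguridi (2022) provide uniform inference on quantiles and on the revenue from reserve prices when the distribution is smooth. On the other hand, Chawla, Hartline, and Nekipelov (2014) estimate the revenues of rank-based auctions at the parametric rate, while their bound for the revenue curve can be as slow as the cube-root rate. Liu and Luo (2017) test exogenous participation with power against root-$n$ local alternatives. Liu and Vuong (2021) and Hsu, Li, Liu, and Takahashi (2026) test a different shape restriction, monotonicity of the bidding strategy. To our knowledge, no minimax rate was previously known for testing Myerson's condition from bids.

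This paper finds these rates in the symmetric independent private values model, with valuations in $[0,1]$ and all bids observed in $n$ auctions with $l$ bidders each. We measure a violation in two ways. One is the Wasserstein distance $d$ to the regular distributions. The other is the revenue $\Delta$ that the first price auction loses relative to the best mechanism that always awards the item. Each entry below is both the minimax separation rate for testing that the quantity is zero and the minimax absolute error for estimating it, up to constants that depend on neither $n$ nor $l$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
 & Bids observed & Valuations observed\\
\hline
Wasserstein distance $d$ & $n^{-2/5}\,l^{-1/2}$ & $n^{-1/2}\,l^{-1/2}$\\
Revenue loss $\Delta$ & $(\log n/n)^{1/3}$ & $n^{-1/2}$\\
\hline
\end{tabular}
\end{center}

These rates have three implications. First, the cost of observing bids is a factor of order $n^{1/10}$ in the Wasserstein distance, however many bidders compete. Since pseudo-values are functions of the bids, no bandwidth, boundary correction or regularization can remove it. Second, detecting a small revenue loss $\epsilon$ takes on the order of $\epsilon^{-3}\log(1/\epsilon)$ auctions, for every number of bidders. Third, the distance to regularity can be estimated polynomially faster than the distribution of valuations itself. This differs from the white noise model with a sufficiently smooth signal, where Juditsky and Nemirovski (2002) show that estimating the distance to the convex functions is, up to logarithms, as hard as estimating the signal. Baraud, Huet, and Laurent (2005) give separation rates for related hypotheses in regression.

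The Wasserstein rate is attained by a bias-corrected projection statistic. Like Matsuda and Wong (2026), who treat monotone and log-concave densities under direct sampling, we project quantile functions in $L^2$. Two facts allow us to dispense with smoothness assumptions and trimming. Pseudo-values formed from the spacings of the bids have errors that are exact martingale differences. Also, the sampling and discretization errors of an arbitrary quantile function are controlled by its distance to regularity.

The next section describes the model. The third section proves the lower bounds. The fourth and fifth sections give matching upper bounds for the Wasserstein distance and the revenue loss, and the sixth section treats observed valuations.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$, and $|I|$ for the length of an interval. The letters $c$ and $C$ denote positive absolute constants that may change between lines. The constants implicit in $O(\cdot)$ and $\asymp$ are also absolute. Throughout, $n\geq2$, $l\geq2$, and
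\[
k:=l-1,\qquad r:=n^{-2/5}l^{-1/2},\qquad \delta(t):=t(1-t).
\]

\section{First Price Auctions and Optimal Transport}

Let $\cQ$ be the set of nondecreasing functions $v:(0,1)\to[0,1]$. We identify a distribution on $[0,1]$ with its quantile function $v\in\cQ$. The quadratic Wasserstein distance between two distributions is then $\|v-w\|$ (Villani, 2003).

Each bidder has an independent uniform rank $U$ and the valuation $v(U)$. Bidders are risk neutral, and there is no binding reserve price. In the symmetric equilibrium, a bidder of rank $t$ bids
\begin{equation}
b(t):=t^{-k}\int_0^t v(x)\,kx^{k-1}dx=\E\,v(tM),\label{bid}
\end{equation}
where $M$ is the maximum of $k$ independent uniform variables. When the distribution has atoms, the rank also serves as the bidder's randomization device. The data are $nl$ independent copies of $b(U)$. A procurement auction is covered by defining the valuation as one minus the cost.

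Let $D:=v-b$ be the amount by which bids are shaded. The function $b$ is locally Lipschitz and nondecreasing, with values in $[0,1]$, and
\begin{equation}
b'(t)=kD(t)/t\ \text{ a.e.},\qquad 0\leq D\leq1,\qquad \int_0^1D\leq1/k.\label{foc}
\end{equation}
The first identity is the quantile form of the inversion formula of Guerre, Perrigne, and Vuong (2000), and it implies the last inequality.

For a bounded function $f$ on $(0,1)$, define the revenue curve $R_f(t):=(1-t)f(t)$. If $v$ has a positive density, then $-R_v'(t)$ is the virtual valuation of $v(t)$ (Bulow and Roberts, 1989). We therefore define the regular distributions, and the distance to them, by
\[
\cR:=\{w\in\cQ\mid R_w\text{ is concave}\},\qquad d(f):=\min_{w\in\cR}\|f-w\|.
\]
The set $\cR$ is closed and convex in $L^2(0,1)$, so the minimizer exists and is unique.

Let $\bar R_f$ be the least concave majorant of $R_f$ on $(0,1)$, and let
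\[
\Rev(f):=l\,\E R_f(M),\qquad \Opt(f):=l\,\E\bar R_f(M),\qquad \Delta(f):=\Opt(f)-\Rev(f).
\]
$\Rev(v)$ is the expected second highest valuation, which is the expected revenue of the first price auction. $\Opt(v)$ is the expected highest ironed virtual valuation. By Myerson's (1981) argument, it is the largest expected revenue of a mechanism that always awards the item. For $v\in\cQ$, both lie in $[0,1]$, and each of $d(v)$ and $\Delta(v)$ vanishes if and only if $v$ is regular.

\section{Violations That No Test Can Detect}

A ripple whose height is comparable to its width can be added to a quantile function without destroying monotonicity. Such a ripple violates regularity, but by (\ref{foc}) its relative effect on the density of bids is only proportional to its height. To make this precise we perturb the distribution of bids and solve for the valuations, as Guerre, Perrigne, and Vuong (2000) do in their lower bound. We then use the standard second moment method for mixtures; see (Ingster and Suslina, 2003).

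Fix a concave $C^\infty$ function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, $\omega'(0)=1$ and $\omega''(0)<0$ that equals a constant $\omega_0>0$ on $[1/2,\infty)$. The function $\phi(z):=\omega(z)/z$ is smooth and positive, with $\phi(0)=1$ and $\phi'<0$. The null distribution is
\[
v_0(t):=\phi(l(1-t)).
\]
It has a smooth positive density on its support. It is regular, because its revenue curve is $\omega(l(1-t))/l$. This curve equals $\omega_0/l$ on the window $\Omega:=[1-1/l,\,1-1/(2l)]$, which we parametrize by
\[
t(y):=1-\frac{2-y}{2l},\qquad y\in[0,1].
\]
Let $b_0$ and $D_0$ be the bid and shading functions of $v_0$. Let $\cQ_0$ be the set of distributions that have the same support as $v_0$, and a $C^\infty$ density on this support within a factor of two of the density of $v_0$.

Fix $\psi\in C_c^\infty(0,1)$ with $\int(\psi')^2=1$. Given an integer $m$, an amplitude $a>0$ and $\theta\in\{-1,0,1\}^m$, define
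\[
\Phi(y):=y+\frac am\sum_{j=1}^m\theta_j\psi(my-j+1),\qquad p(y):=\sum_{j=1}^m\theta_j\psi'(my-j+1),
\]
so that $\Phi'=1+ap$. Let $\Gamma_\theta$ be the identity outside $\Omega$, and let $\Gamma_\theta(t(y)):=t(\Phi(y))$. For small $a$ this is a diffeomorphism of $[0,1]$, and we set
\[
b_\theta:=b_0\circ\Gamma_\theta^{-1},\qquad v_\theta(t):=b_\theta(t)+t\,b_\theta'(t)/k.
\]

\medskip
\textbf{Lemma 1:} \textit{There are absolute constants $c_0\in(0,1]$, $c>0$ and $m_0$ such that the following statements hold whenever $m\geq m_0$ and $0<a\leq c_0/m$.}

\textit{(1) $v_\theta\in\cQ_0$, and its equilibrium bid function is $b_\theta$.}

\textit{(2) If $\theta\in\{-1,1\}^m$, then $\int_\Omega|v_\theta-w|\geq ca/l$ for all $w\in\cR$, and $d(v_\theta)\geq ca/\sqrt l$.}

\textit{(3) If $\theta$ is a coordinate vector, then $\Delta(v_\theta)\geq ca$.}

\textit{Proof:} We first bound $D_0$ on $\Omega$. We have $P(M\leq1-1/l)=(1-1/l)^{l-1}\geq1/e$. On this event $l(1-tM)\geq l(1-t)+1/2$ for $t\in\Omega$, because $t\geq1/2$. Thus (\ref{bid}) gives
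\[
D_0(t)\geq e^{-1}\min_{z\in[1/2,1]}\left(\phi(z)-\phi(z+1/2)\right)\geq c.
\]
The derivative of $v_0(t(y))=\phi(1-y/2)$ in $y$ lies in $[c,C]$, and that of $b_0(t(y))$ lies in $[0,1]$ by (\ref{foc}). Hence $D_0(t(y))$ is $C$-Lipschitz in $y$.

\textit{(1):} The chain rule and (\ref{foc}) give
\begin{equation}
v_\theta(\Gamma_\theta(t))=v_0(t)+D_0(t)\left(\frac{\Gamma_\theta(t)}{t\,\Gamma_\theta'(t)}-1\right).\label{pert}
\end{equation}
At $t=t(y)$, the ratio $\Gamma_\theta(t)/t$ is $1+O(a/m)$, and its derivative in $y$ is $O(a)$. The factor $1/\Gamma_\theta'(t)=1/(1+ap(y))$ is $1-ap(y)+O(a^2)$, and its derivative in $y$ is $O(am)$. The last term of (\ref{pert}) is therefore $O(a)$, with derivative $O(c_0)$ in $y$. It follows that $v_\theta'(\Gamma_\theta(t))=(1+O(c_0))v_0'(t)$.

For small $c_0$, $v_\theta$ is thus smooth and strictly increasing, and it equals $v_0$ outside $\Omega$. The density of $v_0$ is $1/(l|\phi'\circ\phi^{-1}|)$, whose logarithm is $C$-Lipschitz on $v_0(\Omega)$. So the ratio of the two densities is $1+O(c_0)$, and $v_\theta\in\cQ_0$ when $c_0$ is small. Lastly, $(t^kb_\theta)'=kt^{k-1}v_\theta$, which is (\ref{bid}).

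\textit{(2):} The function $v_\theta(t(y))$ is $C$-Lipschitz in $y$, $\Phi(y)-y=O(a/m)$, and $a^2\leq a/m$. Thus, on the $j^{th}$ cell, where $x:=my-j+1\in[0,1]$, (\ref{pert}) implies
\begin{equation}
l\,R_{v_\theta}(t(y))=\omega_0-a\,q_j\theta_j\psi'(x)+O(a/m).\label{ripple}
\end{equation}
Here $q_j\in[c,1]$ is the value of $(1-y/2)D_0(t(y))$ at $y=j/m$.

The function $\psi'''$ takes both signs. So there are nonnegative $\chi_{1},\chi_{-1}\in C_c^\infty(0,1)$ with $-s\int\psi'\chi_s''=-s\int\psi'''\chi_s=1$ for $s=\pm1$. The integral of a concave function against $\chi_s''$ is nonpositive. For $w\in\cR$ and large $m_0$, we obtain
\[
\int_0^1l\,(R_{v_\theta}-R_w)(t(y))\,\chi_{\theta_j}''(x)\,dx\geq aq_j-Ca/m\geq ca.
\]
Since $l|R_{v_\theta}-R_w|\leq|v_\theta-w|$ on $\Omega$, the mean of $|v_\theta-w|$ over every cell is at least $ca$. The two claims follow from $|\Omega|=1/(2l)$ and the Cauchy--Schwarz inequality.

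\textit{(3):} Since $\psi'$ takes a negative value, (\ref{ripple}) shows that $lR_{v_\theta}\geq\omega_0+ca$ at some point of $\Omega$. The function $l\bar R_{v_\theta}(t(y))-\omega_0$ is concave, nonnegative at $y=0$ and $y=1$, and at least $ca$ somewhere in between. Its integral over $y\in[0,1]$ is therefore at least $ca/2$. In contrast, $lR_{v_\theta}(t(y))-\omega_0$ is $O(a)$ on one cell and zero elsewhere, so its integral is $O(a/m)$. On $\Omega$ we have $kt^{k-1}dt\geq dy/(4e)$, and $\bar R_{v_\theta}\geq R_{v_\theta}$ everywhere. Hence $\Delta(v_\theta)\geq(ca/2-Ca/m)/(4e)$, which proves the claim for large $m_0$.
\done

\textbf{Theorem 2:} \textit{For every $\beta>0$ there is $c_\beta>0$, depending only on $\beta$, with the following property. For all $n,l\geq2$ and every test based on the bids, there are $v,\tilde v\in\cQ_0$ with}
\[
d(v)\geq c_\beta\,n^{-2/5}l^{-1/2},\qquad \Delta(\tilde v)\geq c_\beta\,(\log n/n)^{1/3},
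\]
\textit{under each of which the probability of rejection exceeds that under the regular distribution $v_0$ by at most $\beta$. Also, all estimators $\hat d$ and $\hat\Delta$ based on the bids satisfy}
\[
\sup_{v\in\cQ_0}\E|\hat d-d(v)|\geq c\,n^{-2/5}l^{-1/2},\qquad \sup_{v\in\cQ_0}\E|\hat\Delta-\Delta(v)|\geq c\,(\log n/n)^{1/3}.
\]

\textit{Proof:} Apply the strictly increasing function $b_0^{-1}$ to each bid. The result is uniform under $v_0$ and has density $\Gamma_\theta'$ under $v_\theta$, and
\[
\int_0^1\Gamma_\theta'\Gamma_{\tilde\theta}'=1+\frac{a^2\,\theta^T\tilde\theta}{2lm}.
\]
Draw $\theta$ from a prior, and let $\Lambda$ be the likelihood ratio of the resulting law of the $nl$ bids with respect to their law under $v_0$. If $\tilde\theta$ is an independent copy of $\theta$, then
\[
\E_{v_0}\Lambda^2=\E\left(1+\frac{a^2\theta^T\tilde\theta}{2lm}\right)^{nl}\leq\E\exp\left(\frac{na^2\,\theta^T\tilde\theta}{2m}\right).
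\]
For the uniform prior on $\{-1,1\}^m$ and the uniform prior on the coordinate vectors, the right side is at most
\begin{equation}
\exp\left(\frac{n^2a^4}{8m}\right)\qquad\text{and}\qquad1+\frac1m\exp\left(\frac{na^2}{2m}\right),\label{second}
\end{equation}
respectively. Let $a=c_0/m$ and $A\geq\max(m_0,2)$. With $m=\lceil An^{2/5}\rceil$, the first bound is at most $\exp(A^{-5})$. With $m=\lceil A(n/\log n)^{1/3}\rceil$, the second is at most $1+n^{1/16}/m\leq1+C/A$. Choose $A$ so that both are at most $1+\beta^2$.

The prior mean of the rejection probability exceeds the rejection probability under $v_0$ by at most $\E_{v_0}|\Lambda-1|\leq\beta$. The same bound therefore holds for some $\theta$ in the support of each prior, and Lemma 1 gives the first claim.

For estimation, take $\beta=1/2$ and the test that rejects when $\hat d\geq c_\beta r/2$. It errs with probability at least $1/4$ under $v_0$ or under $v$, so the risk of $\hat d$ is at least $c_\beta r/8$ under one of them. The argument for $\hat\Delta$ is the same.
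\done

\textbf{Remark 1:} No finite degree of smoothness restores the parametric rate. Fix $l$ and an integer $s\geq1$, and take $a=c_0m^{-s}$. By (\ref{pert}), the first $s$ derivatives of $v_\theta$ are then bounded uniformly in $m$. Lemma 1 and (\ref{second}) give lower bounds of order $n^{-2s/(4s+1)}$ for $d$ and $(\log n/n)^{s/(2s+1)}$ for $\Delta$ over such a class.
\done

\textbf{Remark 2:} Changing one sign in $\theta$ changes $v_\theta$ on a single cell, by a squared distance of order $a^2/(lm)$. It changes the law of the bids by a Kullback--Leibler divergence of $O(na^2/m)$. With $a=c_0/m$ and $m\asymp n^{1/3}$, Assouad's lemma (Tsybakov, 2009, Chapter 2) shows that the minimax root mean squared Wasserstein error for $v$ itself is at least $cn^{-1/3}l^{-1/2}$. An upper bound matching Theorem 2 thus cannot come from estimating $v$ and applying the triangle inequality.
\done

\section{Estimating the Distance to Regularity}

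Consider any $N$ of the bids. Let $U_{(1)}<\dots<U_{(N)}$ be their unobserved ranks, and let $B_i:=b(U_{(i)})$ and $V_i:=v(U_{(i)})$. We use the pseudo-values
\[
Z_i:=B_i+\frac ik(B_{i+1}-B_i)\quad(i<N),\qquad Z_N:=B_N.
\]
Up to a shift of the index, these are the quantities that Luo and Wan (2018) make monotone. Andreyanov and Franguridi (2022) smooth the same spacings. Let $\xi_i:=Z_i-V_i$ for $i<N$, $\xi_N:=0$, and let $\cF_i$ be the $\sigma$-field generated by $U_{(i)},\dots,U_{(N)}$. Note that $\xi_i$ is $\cF_i$-measurable.

\medskip
\textbf{Lemma 3:} \textit{For all $v\in\cQ$, $i<N$ and integers $q\geq1$,}
\[
\E[\xi_i\mid\cF_{i+1}]=0,\qquad\E[|\xi_i|^q\mid\cF_{i+1}]\leq2\,q!\,\E[D(U_{(i)})\mid\cF_{i+1}].
\]

\textit{Proof:} Condition on $\cF_{i+1}$. Then $U_{(i)}$ is the maximum of $i$ independent uniform variables on $(0,U_{(i+1)})$, so $X:=i\log(U_{(i+1)}/U_{(i)})$ is standard exponential (R\'enyi, 1953). Let $f(x):=D(U_{(i+1)}e^{-x/i})\in[0,1]$. By (\ref{foc}),
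\[
Y:=\frac ik(B_{i+1}-B_i)=i\int_{U_{(i)}}^{U_{(i+1)}}\frac{D(t)}t\,dt=\int_0^Xf(x)\,dx,
\]
and $\xi_i=Y-f(X)$. Both terms have mean $\int_0^\infty f(x)e^{-x}dx$, which proves the first claim. Also,
\[
Y^q=q\int_0^Xf(x)\left(\int_x^Xf\right)^{q-1}dx\leq q\int_0^Xf(x)(X-x)^{q-1}dx,
\]
and the right side has mean $q!\,\E f(X)$. The second claim follows from $|\xi_i|^q\leq Y^q+f(X)$.
\done

We view these vectors as step functions on $(0,1)$, so that $Z(t):=Z_{\lceil Nt\rceil}$, $U(t):=U_{(\lceil Nt\rceil)}$, and likewise for $V$ and $\xi$. Then $V=v\circ U$ is the empirical quantile function of the valuations, and
\begin{equation}
Z=V+\xi+\nu,\label{decomp}
\end{equation}
where $|\nu|\leq1$ and $\nu$ vanishes outside $(1-1/N,1)$.

Let $\sigma(t):=\E D(U(t))$. By (\ref{foc}), $0\leq\sigma\leq1$ and $\int\sigma=\int D\leq2/l$. Splitting the integral according to whether $\delta<1/l$ gives
\begin{equation}
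\int_0^1\sigma\,\delta^{-\gamma}\leq C\,l^{\gamma-1}\qquad\text{for }\gamma\in\{1/2,3/4\}.\label{weight}
\end{equation}
For an interval $J$, let $S_J$ be the supremum of $|\int_{J'}\xi|$ over its subintervals $J'$. If $\lambda_i:=|J\cap((i-1)/N,i/N]|\leq1/N$, then $S_J\leq2\max_j|\sum_{i\geq j}\lambda_i\xi_i|$. By Lemma 3, these sums form a martingale as $j$ decreases. The inequalities of Doob and Burkholder (Hall and Heyde, 1980, Chapter 2) give $\E S_J^q\leq C\,\E(\sum_i\lambda_i^2\xi_i^2)^{q/2}$ for $q\in\{2,4\}$. Lemma 3 and the Cauchy--Schwarz inequality then yield
\begin{equation}
\E S_J^2\leq\frac CN\int_J\sigma,\qquad\E S_J^4\leq\frac{C|J|}{N^2}\int_J\sigma.\label{mart}
\end{equation}

We will average the pseudo-values over a mesh that is finer near zero and one. Let $L:=\lceil r^{-1/2}\rceil\geq2$. The \textit{fine mesh} has vertices $(j/L^2)^2/2$ for $0\leq j\leq L^2$, along with their reflections about $1/2$. The \textit{coarse mesh}, which is used only in the proofs, has vertices $(j/L)^4/2$ for $0\leq j\leq L$ and their reflections. Each coarse cell is a union of fine cells. The two meshes share their two end cells, which have length of order $r^2$. All other fine cells $I$ and coarse cells $J$ satisfy
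\begin{equation}
|I|\asymp r\,\delta(t)^{1/2}\ \text{ for }t\in I,\qquad|J|\asymp r^{1/2}\delta(t)^{3/4}\ \text{ for }t\in J.\label{mesh}
\end{equation}
The bound $|I|\geq cr\delta(t)^{1/2}$ also holds in the end cells. Let $P$ be the orthogonal projection that replaces a function by its mean on each fine cell.

Take two disjoint groups of $N:=\lfloor nl/2\rfloor$ bids, chosen without reference to the data, and let $Z^{(1)}$ and $Z^{(2)}$ be their pseudo-values. Our estimator is $\hat d:=\sqrt{\max(T,0)}$, where
\begin{align}
T&:=\min_{w\in\cR}\left\langle PZ^{(1)}-w,\,PZ^{(2)}-w\right\rangle\label{stat}\\
&\phantom{:}=d\left(\frac{PZ^{(1)}+PZ^{(2)}}2\right)^2-\frac14\left\|PZ^{(1)}-PZ^{(2)}\right\|^2.\nonumber
\end{align}
The first term is a squared distance to the convex set $\cR$, and the second removes the part of it that is due to noise. Splitting a sample for this purpose is a standard device for quadratic functionals; see (Bickel and Ritov, 1988). For this choice of $N$,
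\begin{equation}
N^{-1}\asymp r^{5/2}l^{1/4},\qquad N^{-1/2}\leq Cr.\label{scale}
\end{equation}

The analysis of $T$ uses three lemmas. The first records the smoothness that regularity implies.

\medskip
\textbf{Lemma 4:} \textit{Each $w\in\cR$ is locally Lipschitz, $w''$ is locally a signed measure, and}
\[
\delta w'\leq1,\qquad\int_0^1\delta\,(w')^2\leq1,\qquad\int_{(0,1)}\delta\,d|w''|\leq6.
\]

\textit{Proof:} The qualitative claims follow from concavity of $R_w$. Since $R_w$ is also nonnegative, $R_w'(t)\leq R_w(t)/t$, which rearranges to $\delta w'\leq w\leq1$. The second bound follows because $w'\geq0$ and $\int w'\leq1$. Next, $R_w''=(1-t)w''-2w'\leq0$, so the positive part of $\delta w''$ has mass at most $2$. On any compact subinterval, $\int\delta\,dw'=[\delta w']-\int\delta'w'\geq-2$. The negative part therefore has mass at most $4$.
\done

An arbitrary $v\in\cQ$ may have jumps, so these bounds need not hold under the alternative. The next lemma shows that monotonicity ties the roughness of $v$ to $d(v)$. When $d(v)=0$, its bound on $\E\|V-v\|^2$ also follows from Lemma 4 and a result of Bobkov and Ledoux (2019).

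\medskip
\textbf{Lemma 5:} \textit{Let $v\in\cQ$, let $w$ be its projection onto $\cR$, $u:=v-w$, and $d:=d(v)$. Then $\|v-Pv\|^2\leq Cr(r+d)$. Also, for every sample size $N$,}
\[
\E\|V-v\|^2+\E|\langle u,V-v\rangle|\leq C\left(N^{-1}+dN^{-1/2}\right).
\]

\textit{Proof:} We begin with $\|v-Pv\|^2$ and $\E\|V-v\|^2$. These quantities and $d(v)$ are continuous in $v\in L^2$, since $\E\|f\circ U\|^2=\|f\|^2$. We may thus assume that $v$ is Lipschitz.

For $x<y$, write $[v]:=v(y)-v(x)$ and $[w]:=w(y)-w(x)$. Monotonicity of $v$ and $w$ gives
\[
[v]^2/4\leq\int_x^y|v-w(x)|\,v'\leq\int_x^y|u|\,v'+[v][w].
\]
Since $[v][w]\leq[v]^2/8+2[w]^2$, we obtain
\begin{equation}
[v]^2\leq8\int_x^y|u|\,v'+16[w]^2.\label{osc}
\end{equation}
Next, write $|u|v'=|u|w'+(u|u|/2)'$. We apply the Cauchy--Schwarz inequality and Lemma 4 to the first term, and integrate the second by parts, to find
\begin{equation}
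\int_0^1\sqrt\delta\,|u|\,v'\leq d+\frac14\int_0^1\frac{u^2}{\sqrt\delta}\leq Cd.\label{key}
\end{equation}
The last step uses $|u|\leq1$ on the set where $\delta<d^2$, and $\|u\|=d$ on its complement.

The quantity $\|v-Pv\|^2$ is at most the sum over fine cells $I$ of $|I|$ times the squared increment of $v$ on $I$. The end cells contribute $O(r^2)$. By (\ref{osc}) and (\ref{mesh}), the others contribute at most
\[
\sum_I\left(8|I|\int_I|u|v'+16|I|^2\int_I(w')^2\right)\leq Cr\int_0^1\sqrt\delta\,|u|v'+Cr^2\int_0^1\delta(w')^2.
\]
This is at most $Cr(r+d)$ by (\ref{key}) and Lemma 4.

Let $G$ be the empirical distribution function of the ranks, so that $\E(G(x)-x)^2=\delta(x)/N$. We have $U(t)\leq x$ if and only if $t\leq G(x)$. Apart from endpoints, $x$ thus lies between $t$ and $U(t)$ exactly when $t$ lies between $x$ and $G(x)$. Applying (\ref{osc}) between $t$ and $U(t)$ and integrating over $t$ gives
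\[
\|V-v\|^2\leq8\int_0^1|G(x)-x|\,|u(x)|\,v'(x)\,dx+16\|w\circ U-w\|^2.
\]
The first term has mean at most $CdN^{-1/2}$ by (\ref{key}). For the second, note that $|w(x)-w(t)|\leq2|x-t|/\delta(x)$. This follows from $\delta w'\leq1$ when $|x-t|\leq\delta(x)/2$, and from $0\leq w\leq1$ otherwise. The same exchange of integrals yields
\[
\|w\circ U-w\|^2=2\int_0^1\int_t^{U(t)}(w(x)-w(t))w'(x)\,dx\,dt\leq2\int_0^1\frac{(G(x)-x)^2}{\delta(x)}w'(x)\,dx,
\]
which has mean at most $2/N$. This proves the bound on $\E\|V-v\|^2$.

Lastly, for any $v\in\cQ$,
\[
\langle u,V-v\rangle=\langle u,w\circ U-w\rangle+\tfrac12\left(\|u\circ U\|^2-\|u\|^2\right)-\tfrac12\|u\circ U-u\|^2.
\]
The first term has absolute mean at most $d\sqrt{2/N}$. In the second, $\|u\circ U\|^2$ is an average of $N$ i.i.d.\ variables with mean $\|u\|^2$ and variance at most $\int u^4\leq d^2$. The third is controlled by the bounds just proved, because $u\circ U-u=(V-v)-(w\circ U-w)$.
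\done

The averaged noise $\zeta:=P\xi$ can have a norm much larger than $r$. The following lemma shows that it is nearly orthogonal to everything that it multiplies in (\ref{stat}).

\medskip
\textbf{Lemma 6:} \textit{Let $v\in\cQ$ and $N=\lfloor nl/2\rfloor$. For each fixed $f\in L^2(0,1)$, $\E\langle f,\zeta\rangle^2\leq4\|f\|^2/N$. If $\zeta^{(1)}$ and $\zeta^{(2)}$ are independent copies of $\zeta$, then $\E\langle\zeta^{(1)},\zeta^{(2)}\rangle^2\leq Cr^4$. Also,}
\[
\E\sup_{g\in\cR-\cR}\left\{|\langle g,\zeta\rangle|-\|g\|^2/4\right\}\leq Cr^2.
\]

\textit{Proof:} The $\xi_i$ are uncorrelated, with $\E\xi_i^2\leq4$, and $\langle f,\zeta\rangle=\langle Pf,\xi\rangle$. This gives the first claim. By (\ref{mart}), (\ref{mesh}) and (\ref{weight}),
\[
\E\|\zeta\|^2\leq\sum_I\frac{\E S_I^2}{|I|}\leq\frac C{Nr}\int_0^1\sigma\delta^{-1/2}\leq\frac C{Nr\sqrt l}.
\]
Conditioning on $\zeta^{(2)}$ now bounds $\E\langle\zeta^{(1)},\zeta^{(2)}\rangle^2$ by $CN^{-2}r^{-1}l^{-1/2}$, which is $O(r^4)$ by (\ref{scale}).

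For the last claim, let $g$ be a difference of two elements of $\cR$ and let $J$ be a coarse cell. On $J$, the primitive of $\zeta$ linearly interpolates that of $\xi$ between fine vertices. Integration by parts therefore gives
\begin{equation}
\left|\int_Jg\zeta\right|\leq S_J\left(\sup_J|g|+\int_J|g'|\right).\label{parts}
\end{equation}
On an end cell this is at most $3S_J$, whose mean is $O(rN^{-1/2})=O(r^2)$.

For the other cells, which we take to be open, let
\[
\mu_J:=\left(|J|^{-1}\int_Jg^2\right)^{1/2},\qquad\kappa_J:=|J|\cdot|g''|(J),\qquad\delta_J:=\inf_J\delta.
\]
We use the following inequality of Landau--Kolmogorov type:
\begin{equation}
\sup_J|g|+\int_J|g'|\leq C\left(\mu_J+\sqrt{\mu_J\kappa_J}\right).\label{landau}
\end{equation}
To verify it, suppose $\mu_J>0$, rescale $J$ to $(0,1)$, and divide it into $j$ equal open intervals $K$. The first and last thirds of $K$ each contain a point where $|g|\leq3j\int_K|g|$. The chord between these points has absolute slope at most $18j^2\int_K|g|$, and on $K$ the derivative $g'$ differs from its slope by at most $|g''|(K)$. Summing gives $\int|g'|\leq18j\mu_J+\kappa_J/j$. Now take $j=\lfloor\sqrt{\kappa_J/\mu_J}\rfloor+1$ and use $\sup|g|\leq\mu_J+\int|g'|$.

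Combining (\ref{parts}) and (\ref{landau}) with Young's inequality, we have
\[
\left|\int_Jg\zeta\right|\leq\frac14\int_Jg^2+\frac{CS_J^2}{|J|}+C\left(\frac{\kappa_J\delta_J}{|J|}\right)^{2/3}\left(\frac{S_J^4|J|}{\delta_J^2}\right)^{1/3}.
\]
Lemma 4 implies $\sum_J\kappa_J\delta_J/|J|\leq12$. By H\"older's inequality, these cells contribute at most
\[
C\sum_J\frac{S_J^2}{|J|}+C\left(\sum_J\frac{S_J^4|J|}{\delta_J^2}\right)^{1/3}
\]
to the supremum, and this bound does not depend on $g$. Finally, (\ref{weight})--(\ref{mesh}) and (\ref{scale}) give
\begin{align*}
\E\sum_J\frac{S_J^2}{|J|}&\leq\frac C{Nr^{1/2}}\int_0^1\sigma\delta^{-3/4}\leq\frac C{Nr^{1/2}l^{1/4}}\leq Cr^2,\\
\E\sum_J\frac{S_J^4|J|}{\delta_J^2}&\leq\frac{Cr}{N^2}\int_0^1\sigma\delta^{-1/2}\leq\frac{Cr}{N^2l^{1/2}}\leq Cr^6.
\end{align*}
The result follows from Jensen's inequality.
\done

\textbf{Theorem 7:} \textit{There is an absolute constant $C_1$ such that, for all $n,l\geq2$, the estimator defined by (\ref{stat}) satisfies}
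\[
\sup_{v\in\cQ}\E|\hat d-d(v)|\leq C_1\,n^{-2/5}l^{-1/2}.
\]
\textit{For $\alpha\in(0,1)$, the test that rejects when $\hat d>C_1r/\alpha$ has level $\alpha$ over $\cR$, and it has power at least $1-\alpha$ against every $v\in\cQ$ with $d(v)\geq2C_1r/\alpha$.}

\textit{Proof:} Define $w$, $u$ and $d$ as in Lemma 5, and let $\eta:=r(r+d)$. For either group of bids, (\ref{decomp}) gives
\[
PZ=v+A+\zeta,\qquad A:=(Pv-v)+P(V-v)+P\nu.
\]
Lemma 5, (\ref{scale}) and $\|\nu\|^2\leq1/N$ imply $\E\|A\|^2\leq C\eta$. Applying Lemma 5 to both $v$ and $w$ also gives $\|u-Pu\|^2\leq C\eta$. Since
\[
\langle u,A\rangle=\langle u-Pu,Pv-v\rangle+\langle Pu-u,V-v\rangle+\langle u,V-v\rangle+\langle Pu,\nu\rangle,
\]
we obtain $\E|\langle u,A\rangle|\leq C\eta$.

Let $Y^{(j)}:=A^{(j)}+\zeta^{(j)}$ for the two groups, and let
\[
X:=\langle u,Y^{(1)}+Y^{(2)}\rangle+\langle Y^{(1)},Y^{(2)}\rangle.
\]
The groups are independent. Lemma 6 therefore bounds the absolute means of $\langle u,\zeta^{(j)}\rangle$, $\langle A^{(3-j)},\zeta^{(j)}\rangle$ and $\langle\zeta^{(1)},\zeta^{(2)}\rangle$ by $CdN^{-1/2}$, $C\sqrt{\eta/N}$ and $Cr^2$, respectively. Together with the bounds on $A$, this shows that $\E|X|\leq C\eta$.

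Write a general element of $\cR$ as $w-g$. Expanding (\ref{stat}) gives
\begin{equation}
T=d^2+X+\min_{g\in w-\cR}\left\{2\langle u,g\rangle+\|g\|^2+\langle g,Y^{(1)}+Y^{(2)}\rangle\right\}.\label{expand}
\end{equation}
The minimum is at most zero, because $g=0$ is feasible. Since $w$ is the projection of $v$ onto a convex set, $\langle u,g\rangle\geq0$. Using $|\langle g,A\rangle|\leq\|g\|^2/4+\|A\|^2$, the minimum is thus at least
\[
-\sum_{j=1}^2\left(\|A^{(j)}\|^2+\sup_{g\in\cR-\cR}\left\{|\langle g,\zeta^{(j)}\rangle|-\|g\|^2/4\right\}\right).
\]
Lemma 6 now implies $\E|T-d^2|\leq Cr(r+d)$. If $d\geq r$, the risk bound follows from $|\hat d-d|\leq|T-d^2|/d$. Otherwise it follows from $|\hat d-d|\leq|T-d^2|^{1/2}$. Markov's inequality gives the statement about the test.
\done

\textbf{Remark:} For fixed $l$, the separation rate is $n^{-2/5}$ in the Wasserstein distance of every order in $[1,2]$. Lemma 1 provides the lower bound for order one, Theorem 7 provides the upper bound for order two, and these distances increase with their order.
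\done

\section{Estimating the Revenue Loss}

A single narrow ripple can raise the concave majorant of the revenue curve over a long interval, which is why the lower bound for $\Delta$ is slower than that for $d$. To match it, we approximate $v$ uniformly, allowing small errors in both the rank and the valuation.

Let $\tau(t):=1+l(1-t)$. For $\epsilon\in\mathbb{R}$, define the increasing affine map $s_\epsilon$ by
\[
\tau(s_\epsilon(t))=e^{-\epsilon}\tau(t),\qquad\text{or equivalently}\qquad s_\epsilon(t)=t+(1-e^{-\epsilon})\tau(t)/l.
\]
Its inverse is $s_{-\epsilon}$. Extend each $v\in\cQ$ by zero on $(-\infty,0]$ and by one on $[1,\infty)$, and let $v^{[\epsilon]}\in\cQ$ be the restriction of $v\circ s_\epsilon$ to $(0,1)$.

\medskip
\textbf{Lemma 8:} \textit{Let $v\in\cQ$ and $\epsilon,\eta\geq0$. If $f$ is measurable and $v^{[-\epsilon]}-\eta\leq f\leq v^{[\epsilon]}+\eta$ on $(0,1)$, then $|\Delta(f)-\Delta(v)|\leq C(\epsilon+\eta)$.}

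\textit{Proof:} Let $\Psi$ be either $\Rev$ or $\Opt$. It is monotone, and $\Psi(f\pm\eta)=\Psi(f)\pm\eta$ because $l\,\E(1-M)=1$. Also, $v\leq(v^{[-\epsilon]})^{[\epsilon]}$. It thus suffices to prove $\Psi(v^{[\epsilon]})\leq\Psi(v)+C\epsilon$ for every $v\in\cQ$, and we may assume $\epsilon\leq1$.

Extend $R_v$ and $\bar R_v$ by $1-t$ on $[1,\infty)$. Since $0\leq\bar R_v(t)\leq1-t$ on $(0,1)$, the extension of $\bar R_v$ is concave on $(0,\infty)$. Since $v\leq1$,
\[
R_{v^{[\epsilon]}}(t)\leq R_v(s_\epsilon(t))+s_\epsilon(t)-t.
\]
The same inequality holds for the concave majorants, because $s_\epsilon$ is affine. Let $K(t)$ be $R_v(t)+t$ when $\Psi=\Rev$ and $\bar R_v(t)+t$ when $\Psi=\Opt$. Then
\[
\Psi(v^{[\epsilon]})-\Psi(v)\leq l\,\E\left[K(s_\epsilon(M))-K(M)\right].
\]

In both cases $K=1$ on $[1,\infty)$ and $t\leq K(t)\leq1$ on $(0,1)$. It is also nondecreasing: in the first case it equals $1-(1-t)(1-v(t))$, and in the second it is concave and eventually constant. The measure $dK$ is therefore concentrated on $(0,1)$, and it gives mass at most $z$ to $(1-z,1)$. For $x\in(0,1)$,
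\[
P(s_{-\epsilon}(x)\leq M\leq x)\leq kx^{k-1}(e^\epsilon-1)\tau(x)/l\leq C\epsilon\,e^{-l(1-x)/2},
\]
where we used $x^{l-2}\leq e^2e^{-l(1-x)}$. By Fubini's theorem,
\[
\E\left[K(s_\epsilon(M))-K(M)\right]\leq C\epsilon\int e^{-l(1-x)/2}dK(x)\leq C\epsilon\int_0^\infty e^{-lz/2}dz\leq C\epsilon/l.
\]
\done

We now form $Z$ from all $N=nl$ bids. Let $\epsilon_0:=(16\log n/n)^{1/3}$. If $\epsilon_0>1$, set $\hat\Delta:=0$. Otherwise choose $\epsilon\in[\epsilon_0,2\epsilon_0]$ so that $\log(1+l)/\epsilon$ is an integer, and partition $(0,1)$ into the cells
\[
I_j:=\{t\in(0,1)\mid e^{j\epsilon}\leq\tau(t)<e^{(j+1)\epsilon}\},\qquad0\leq j<\log(1+l)/\epsilon.
\]
Let $\tilde P$ replace a function by its mean on each of these cells, and define $\hat\Delta:=\min(\Delta(\tilde PZ),1)$.

\medskip
\textbf{Theorem 9:} \textit{There is an absolute constant $C_2$ such that, for all $n,l\geq2$,}
\[
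\sup_{v\in\cQ}\E|\hat\Delta-\Delta(v)|\leq C_2\,(\log n/n)^{1/3}.
\]
\textit{For $\alpha\in(0,1)$, the test that rejects when $\hat\Delta>C_2(\log n/n)^{1/3}/\alpha$ has level $\alpha$ over $\cR$, and it has power at least $1-\alpha$ whenever $\Delta(v)$ is at least twice this threshold.}

\textit{Proof:} We first compare $V$ with $v$. Let $H:=\sup_{x\in(0,1)}l|G(x)-x|/\tau(x)$. The process $(G(x)-x)/x$ is a martingale as $x$ decreases, so Doob's inequality gives
\[
\E\sup_{x\geq1-z}(G(x)-x)^2\leq Cz/N
\]
for $z\leq1/2$. By symmetry about $1/2$, the bound extends to all $z>0$. Summing over the blocks $2^j\leq\tau<2^{j+1}$ yields
\[
\E H^2\leq C\sum_{j\geq0}\frac{l^2}{4^j}\cdot\frac{2^j}{lN}\leq\frac Cn.
\]
When $H\leq1/2$, we have $s_{-2H}\leq G\leq s_{2H}$. Inverting gives $s_{-2H}\leq U\leq s_{2H}$, so $v^{[-2H]}\leq V\leq v^{[2H]}$, and Lemma 8 implies $|\Delta(V)-\Delta(v)|\leq CH$. This inequality is trivial when $H>1/2$. Hence
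\begin{equation}
\E|\Delta(V)-\Delta(v)|\leq Cn^{-1/2}.\label{plug}
\end{equation}

It remains to compare $\tilde PZ$ with $V$, and we may assume $\epsilon_0\leq1$. The cell containing $t$ lies in $[s_{-\epsilon}(t),s_\epsilon(t)]$, so $V^{[-\epsilon]}\leq\tilde PV\leq V^{[\epsilon]}$. Also, $N|I_j|\geq n\epsilon e^{j\epsilon}$, which gives $|\tilde P\nu|\leq1/(n\epsilon)\leq C\epsilon$.

For $|\lambda|\leq1/2$, Lemma 3 implies $\E[e^{\lambda\xi_i}\mid\cF_{i+1}]\leq1+2\sum_{q\geq2}|\lambda|^q\leq e^{4\lambda^2}$. By iterated conditioning, $\E\exp(\lambda N\int_{I_j}\xi)\leq\exp(4\lambda^2N|I_j|)$. Markov's inequality with $\lambda=\pm\epsilon/8$ and a union bound give
\[
P\left(\sup_t|\tilde P\xi(t)|>\epsilon\right)\leq2\sum_{j\geq0}\exp\left(-n\epsilon^3e^{j\epsilon}/16\right)\leq2\sum_{j\geq0}n^{-1-j\epsilon}\leq\frac C{n\epsilon}\leq C\epsilon.
\]
Outside this event, (\ref{decomp}) and Lemma 8 imply $|\hat\Delta-\Delta(V)|\leq C\epsilon$. On the event, the difference is at most one. Combining this with (\ref{plug}) proves the risk bound, and Markov's inequality gives the statement about the test.
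\done

\section{Observed Valuations}

To isolate the cost of observing bids, suppose that the $nl$ valuations are observed instead, as in second price auctions with truthful bidding. Their empirical quantile function $V$ can then be used directly.

\medskip
\textbf{Theorem 10:} \textit{For all $n,l\geq2$ and $v\in\cQ$,}
\[
\E|d(V)-d(v)|\leq C(nl)^{-1/2},\qquad\E|\Delta(V)-\Delta(v)|\leq Cn^{-1/2}.
\]
\textit{Conversely, Theorem 2 holds for tests and estimators based on the valuations when its two rates are replaced by $(nl)^{-1/2}$ and $n^{-1/2}$.}

\textit{Proof:} The second bound is (\ref{plug}). For the first, let $N=nl$. The expansion (\ref{expand}) holds with $T=d(V)^2$ and $Y^{(1)}=Y^{(2)}=V-v$, and its minimum lies in $[-\|V-v\|^2,0]$. Lemma 5 gives $\E|d(V)^2-d^2|\leq C(N^{-1}+dN^{-1/2})$, and we conclude as in Theorem 7.

For the converse, fix a nonzero $\chi\geq0$ in $C_c^\infty(0,1)$. Let $v=v_0$ outside $\Omega$, and let
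\[
v(t(y)):=\phi(1-y/2)+a\chi(y)/(1-y/2).
\]
This formula does not involve $l$. For $a$ below an absolute constant, $v\in\cQ_0$, and its likelihood ratio with respect to $v_0$ is $1+O(a)$ on a set of probability $1/(2l)$ and one elsewhere. The likelihood ratio of the whole sample thus has second moment at most $\exp(Cna^2)$.

On $\Omega$, we have $lR_v(t(y))=\omega_0+a\chi(y)$. Since $\chi$ is not concave, it has a positive $L^2$ distance from the concave functions, and the area between $\chi$ and its concave majorant is positive. As in the proof of Lemma 1, this gives $d(v)\geq ca/\sqrt l$ and $\Delta(v)\geq ca$. Take $a$ to be a small multiple of $n^{-1/2}$, depending on $\beta$, and argue as in Theorem 2.
\done

\section{Conclusion}

With symmetric independent private values in a bounded interval, the smallest violation of Myerson's condition that can be detected uniformly from first price bids has order $n^{-2/5}l^{-1/2}$ in the Wasserstein distance and $(\log n/n)^{1/3}$ in revenue. These rates limit every refinement of the test in Cumings-Menon (2017). They also support the idea behind that test, since a Wasserstein projection attains the first rate once its bias is removed.

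We have not optimized the constants, so the theorems do not provide practical critical values or a numerical verdict on the California data. Those data also involve heterogeneous contracts and varying numbers of bidders, which our model does not cover. Natural next steps are to calibrate the statistic (\ref{stat}) and to replace bounded valuations by a moment condition.

\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Andreyanov, P., \& Franguridi, G. (2022). Nonparametric inference on counterfactuals in first-price auctions. \textit{arXiv:2106.13856}.

Baraud, Y., Huet, S., \& Laurent, B. (2005). Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. \textit{The Annals of Statistics, 33}(1), 214--257.

Bickel, P. J., \& Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. \textit{Sankhy\=a A, 50}(3), 381--393.

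Bobkov, S., \& Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \textit{Memoirs of the American Mathematical Society, 261}(1259).

Bulow, J., \& Roberts, J. (1989). The simple economics of optimal auctions. \textit{Journal of Political Economy, 97}(5), 1060--1090.

Chawla, S., Hartline, J., \& Nekipelov, D. (2014). Mechanism design for data science. \textit{arXiv:1404.5971}.

Cumings-Menon, R. (2017). Shape-constrained density estimation via optimal transport. \textit{arXiv:1710.09069}.

Guerre, E., Perrigne, I., \& Vuong, Q. (2000). Optimal nonparametric estimation of first-price auctions. \textit{Econometrica, 68}(3), 525--574.

Hall, P., \& Heyde, C. C. (1980). \textit{Martingale Limit Theory and Its Application}. Academic Press.

Hsu, Y.-C., Li, T., Liu, C.-A., \& Takahashi, H. (2026). Testing for monotone equilibrium strategies in games of incomplete information. \textit{arXiv:2604.06643}.

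Ingster, Y. I., \& Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Juditsky, A., \& Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. \textit{The Annals of Statistics, 30}(2), 498--527.

Lando, T., Arab, I., \& Oliveira, P. E. (2022). Nonparametric inference about increasing odds rate distributions. \textit{arXiv:2212.05156}.

Liu, N., \& Luo, Y. (2017). A nonparametric test for comparing valuation distributions in first-price auctions. \textit{International Economic Review, 58}(3).

Liu, N., \& Vuong, Q. (2021). Nonparametric tests for monotonicity of strategies in games of incomplete information. Working paper.

Luo, Y., \& Wan, Y. (2018). Integrated-quantile-based estimation for first-price auction models. \textit{Journal of Business \& Economic Statistics, 36}(1), 173--180.

Matsuda, T., \& Wong, T.-K. L. (2026). Shape-constrained density estimation with Wasserstein projection. \textit{arXiv:2603.08939}.

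Myerson, R. B. (1981). Optimal auction design. \textit{Mathematics of Operations Research, 6}(1), 58--73.

R\'enyi, A. (1953). On the theory of order statistics. \textit{Acta Mathematica Academiae Scientiarum Hungaricae, 4}, 191--231.

Tsybakov, A. B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

Villani, C. (2003). \textit{Topics in Optimal Transportation}. American Mathematical Society.

Xie, H. (2023). Grenander-type density estimation under Myerson regularity. \textit{arXiv:2305.09052}.

\endgroup
\end{document}
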